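# The cost of exact Bayesian inference when the process noise vanishes

Claude

*Autonomous unpublished manuscript*

**Summary.** Particle Markov chain Monte Carlo methods depend on randomness in the hidden dynamics, and without it their cost can be exponential in the number $T$ of observations. We ask whether the inference problem itself becomes hard. The setting is a smooth, possibly time-dependent, map of a torus observed through a smooth positive likelihood, and upper bounds count operations on real numbers. For a scalar state, a piecewise smooth prior and maps with finitely many critical points and Schwarzian derivative bounded above, we construct an exact sampler and an unbiased likelihood estimate of bounded relative variance. Their cost is polynomial in $T$, uniformly over the data and over Gaussian noise levels down to zero. No mixing or hyperbolicity is assumed. With one unknown parameter and time-dependent maps, posterior sampling becomes NP-hard in the worst case. For noise-free dynamics in any fixed dimension, and a prior bounded above and below, exact sampling has cost polynomial in $T$ and in a condition number of the orbits. A power of this number is unavoidable under the randomized exponential time hypothesis. For model-generated data we show that the parameter and initial state of the deterministic logistic map can be sampled jointly, with vanishing error, at polynomial cost.

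*Keywords*: Chaotic dynamics; Computational complexity; Exact simulation; Particle Markov chain Monte Carlo methods; Shadowing; State space models

## 1. Introduction

The particle Markov chain Monte Carlo (PMCMC) methods of Andrieu *et al.* (2010) target the exact posterior of a state space model. When the hidden process forgets its past, a number of particles proportional to $T$ suffices. In their reply to the discussion, the authors single out models with nearly deterministic components as lying outside this theory. They anticipate worse scaling there and suggest that more ergodic bridging models might help.

The difficulty predates PMCMC. Berliner (1991) showed that a chaotic map observed with noise has a likelihood with structure on extremely small scales. Wood (2010) proposed replacing the data by summary statistics in such problems. Fasiolo *et al.* (2016) found particle estimates of the likelihood to deteriorate rapidly as the process noise decreases, even for a scalar state. It has not been clear whether these failures belong to the algorithms or to the problem.

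We show that the answer depends on the dimension, and that chaos is not the obstacle. For smooth models on a torus, with a prior density for the initial state and noisy observations, we prove the following.

(a) For a scalar state, exact simulation from the posterior has cost polynomial in $T$, for all data and all Gaussian noise levels, including zero (theorem 1). Beyond smoothness, we need only bounds on the number of critical points and on the Schwarzian derivative. These hold for every non-constant analytic circle map, whatever its long-run behaviour.

(b) For noise-free dynamics in any fixed dimension, the cost is polynomial in $T$ and in a condition number $\kappa$, which measures how far an approximate orbit must move to become a true one (theorem 2). For arbitrary data we need $\kappa$ bounded on all orbits and a prior bounded below. For model-generated data a bound on typical orbits gives an exact Markov chain with small expected error.

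(c) A scalar state with time-dependent dynamics and one unknown parameter already gives an NP-hard problem. Under the randomized exponential time hypothesis, the cost must grow as a power of $\kappa$ (theorem 3).

Section 2 describes the models and the two samplers. Section 3 applies the second sampler to three classes of systems, none of which is assumed hyperbolic. Section 4 contains the assumptions and theorems, and Section 5 relates them to earlier work. Implementation details and proofs are in the appendices.

## 2. Inference with vanishing process noise

### 2.1. State space models

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, $T\ge2$ and $\sigma\in[0,1]$. The hidden process is

$$X_1\sim\mu,\qquad X_{n+1}=F_n(X_n)+\sigma V_n, \tag{1}$$

where $\mu$ is a density and the $V_n$ are independent standard normal vectors. The observations are conditionally independent with densities $g(y_n|X_n)$, and we write $G_n=g(y_n|\cdot)$. The marginal likelihood and the posterior are

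$$Z=\mathbb E\Big\{\prod_{n=1}^TG_n(X_n)\Big\},\qquad \pi(f)=Z^{-1}\,\mathbb E\Big\{f(X_{1:T})\prod_{n=1}^TG_n(X_n)\Big\}.$$

An *orbit* is a path $z$ with $z_{n+1}=F_n(z_n)$ for all $n$. When $\sigma=0$, an unknown parameter is a co-ordinate that every $F_n$ leaves unchanged.

An *operation* is an arithmetic operation or comparison on real numbers, a uniform or normal draw, or a function evaluation. The functions allowed are elementary functions, the wrapped normal density, $\mu$, $G_n$, and $F_n$ with its first two derivatives. For the scalar sampler, the critical points of $F_n$ and the break points of $\mu$ are supplied, and inverting $F_n$ on an arc where it is monotone is one operation.

### 2.2. Limitations of standard particle methods

When $\sigma=0$, a bootstrap filter can only return the orbit of a point drawn from $\mu$. Take $\mu$ uniform, $F_n(x)=2x$ and $g(y|x)=\{2+y\cos(2\pi x)\}/4$ for $y=\pm1$. The statistic $\sum_nY_n\cos(2\pi X_n)$ has mean $T/4$ and variance $O(T)$. For model-generated data the posterior therefore concentrates on orbits where it exceeds $T/8$.

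For an orbit drawn independently of the data, the summands are reversed martingale differences. Azuma's inequality bounds the probability of the same event by $\exp(-T/128)$. A PMCMC sampler built on this filter thus needs exponentially many particles in total.

### 2.3. Weighted proposals

A random path $X$ with a weight $W\ge0$ is *properly weighted* if $\mathbb E\{Wf(X)\}=Z\pi(f)$ for all bounded $f$. Such a pair can replace the output of the filter in the particle independent Metropolis–Hastings (PIMH) and particle marginal Metropolis–Hastings (PMMH) samplers. In particular, PIMH accepts a fresh pair $(X^*,W^*)$ with probability $1\wedge W^*/W$. Its invariant law has density $W/Z$ with respect to the law of the pair, and hence has path marginal $\pi$.

We call a properly weighted pair an *$M$-envelope* if we can compute beforehand a number $\bar Z$ such that

$$W\le\bar Z\le MZ .$$

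An $M$-envelope has three standard consequences.

(a) Accepting $X$ with probability $W/\bar Z$ gives an exact draw from $\pi$ after at most $M$ trials on average.

(b) The mean of $N$ independent weights is unbiased for $Z$, with relative variance at most $(M-1)/N$.

(c) The PIMH sampler is within $(1-1/M)^i$ of equilibrium after $i$ iterations (Mengersen and Tweedie, 1996).

If an $M$-envelope is available at every parameter value, the theory of pseudo-marginal chains with bounded weights applies to PMMH (Andrieu and Vihola, 2015).

### 2.4. Two proposals

The tuning constants used below are specified in Appendix A.

#### 2.4.1. The scalar sampler

A map of the circle creates a spike in the filtering density at each critical value, and later maps move the spike along. The composed map may have exponentially many branches, but there are only polynomially many spikes. We shall prove that the density is regular between them.

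Let $P_1$ consist of $0$ and the break points of $\mu$. With $\Lambda$ the regularity constant of Section 4.1, put

$$\bar P_n=P_n\cup\{x:F_n'(x)=0\}\cup\{j/(\Lambda T):j\in\mathbb Z\},\qquad P_{n+1}=F_n(\bar P_n). \tag{2}$$

Suppose first that $\sigma$ is at least an exponentially small threshold $\sigma_0$. Let $\phi$ be the wrapped $\mathcal N(0,\sigma^2)$ density, and $\tilde\phi$ a step function approximating $\phi+\varepsilon$ for a small $\varepsilon>0$.

*Step 1:* for each $n$, partition the circle into arcs that shrink geometrically towards $P_n$. Write $[x]_n$ for the midpoint of the arc containing $x$.

*Step 2:* set $\tilde a_1(x)=(\mu G_1)([x]_1)$ and, for $n=1,\dots,T-1$,

$$b_n(x')=\int\tilde a_n(x)\,\tilde\phi\{x'-F_n(x)\}\,\mathrm dx,\qquad \tilde a_{n+1}(x')=(b_nG_{n+1})([x']_{n+1}).$$

Put $\tilde Z=\int\tilde a_T$.

*Step 3:* draw $x_T$ from $\tilde a_T/\tilde Z$. For $n=T-1,\dots,1$, draw $x_n$ from the density $\tilde a_n(x)\tilde\phi\{x_{n+1}-F_n(x)\}/b_n(x_{n+1})$.

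*Step 4:* return $x_{1:T}$ with the importance weight

$$W=\tilde Z\,\frac{(\mu G_1)(x_1)}{\tilde a_1(x_1)}\prod_{n=1}^{T-1}\frac{\phi\{x_{n+1}-F_n(x_n)\}}{\tilde\phi\{x_{n+1}-F_n(x_n)\}}\,\frac{(b_nG_{n+1})(x_{n+1})}{\tilde a_{n+1}(x_{n+1})}. \tag{3}$$

Every function that is integrated or sampled is a step function. For $\sigma<\sigma_0$, including $\sigma=0$, we run the sampler at $\sigma_0$ and reweight its output as in Appendix A.1.

#### 2.4.2. The shadowing sampler

Now let $\sigma=0$ and let $d$ be arbitrary. For a path $x\in\mathcal X^T$, define the residual and its derivative by

$$c(x)_n=x_{n+1}-F_n(x_n),\qquad \{L(x)u\}_n=u_{n+1}-DF_n(x_n)u_n,\qquad 1\le n<T.$$

Residuals are represented in $[-\frac12,\frac12)^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm and $|\cdot|_\infty$ for the largest absolute co-ordinate. The matrix $L(x)$ always has full row rank. With $L^+=L^{\mathsf T}(LL^{\mathsf T})^{-1}$, the *condition number* and the damped Newton map are

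$$\kappa(x)=\|L(x)^+\|,\qquad \Psi(x)=x-\tfrac12L(x)^+c(x).$$

The sampler draws a path from a bridging model with artificial noise of size $\delta$. It then removes that noise by Newton steps and accounts for their Jacobian. Fix $K\ge1$.

*Step 1:* partition $\mathcal X$ into cubes of side $h$, and let $[x]$ replace each $x_n$ by the centre of its cube. Put

$$B(x)=(2\delta)^{-d(T-1)}\,\mathbb I\{|c([x])|_\infty\le\delta+2s\}\prod_nG_n([x_n]).$$

This is a finite hidden Markov model. Compute $\tilde Z=\int B$ by the forward recursion.

*Step 2:* draw $x$ from $B/\tilde Z$ by backward sampling. If $\kappa(x)\le2K$, compute $\hat x=\Psi^m(x)$ and let $z$ be the orbit with $z_1=\hat x_1$.

*Step 3:* if $\kappa(x)\le2K$, $|2^mc(\hat x)|_\infty\le\delta$ and $\kappa(z)\le K$, set

$$W'=\tilde Z\,2^{md(T-1)}\,|\det D\Psi^m(x)|\;\mu(z_1)\prod_n\frac{G_n(z_n)}{G_n([x_n])}. \tag{4}$$

Otherwise set $W'=0$ and let $z$ be any orbit.

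*Step 4:* draw an orbit $z'$ with $z_1'$ uniform, and set $W''=\mu(z_1')\,\mathbb I\{\kappa(z')>K\}\prod_nG_n(z_n')$. Return $(z,2W')$ or $(z',2W'')$ with equal probabilities.

## 3. Applications

The results of this section follow from theorem 2 in Section 4.3 and are proved in Appendix B.4. The data are generated by the model, and the PIMH sampler uses the shadowing proposal. The *error* is the total variation distance between the law of its output and the posterior, averaged over the data.

### 3.1. The logistic map with unknown parameter

The example of Berliner (1991) is, up to a change of co-ordinates,

$$X_{n+1}=\theta X_n(1-X_n),\qquad Y_n|X_n\sim\mathcal N(X_n,\sigma_Y^2),$$

with $\sigma_Y>0$ fixed. Periodic and chaotic values of $\theta$ are intricately interwoven, and the sampler is not told which case holds.

*Proposition 1.* Let $(\theta,X_1)$ have a bounded prior density on $[1,4]\times[0,1]$. There is a PIMH sampler for the joint posterior of $(\theta,X_1)$ whose error after $O(T^c)$ operations tends to zero as $T\to\infty$. The exponent $c$ is an absolute constant.

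### 3.2. Conservative systems

Consider a mechanical system with $k$ angular degrees of freedom,

$$q_{n+1}-2q_n+q_{n-1}=-\nabla U_n(q_n),$$

whose state is $X_n=(q_{n-1},q_n)$. For $k=1$ this includes the standard map. In the manner of smoothed analysis (Spielman and Teng, 2004), start from arbitrary potentials $U_n^0$ and put

$$U_n(q)=U_n^0(q)+\varrho\sum_{j=1}^k\{\alpha_{n,j}\cos(2\pi q^j)+\beta_{n,j}\sin(2\pi q^j)\}.$$

The coefficients are independent standard normal variables that are *revealed to the sampler*. The model being fitted is therefore still deterministic.

*Proposition 2.* Suppose that the unperturbed model satisfies assumption 1 of Section 4.1 for all possible observations, and let $\varrho,\eta\in(0,1]$. The error, averaged also over the coefficients, is at most $\eta$ after $\{\Lambda kT/(\varrho\eta)\}^{ck}$ operations, where $c$ is absolute.

Without a perturbation we obtain a subexponential bound.

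*Proposition 3.* Let $\sigma=0$ and let $F_n=F$ be any volume-preserving diffeomorphism. Suppose that assumption 1 holds, with a fixed $\Lambda$, for all possible observations. For every $\epsilon>0$, an error tending to zero is attained with $O(\mathrm e^{\epsilon T})$ operations.

## 4. The complexity of exact inference

### 4.1. Assumptions

Throughout, $\Lambda\ge2$ is a known integer and $c$ in an exponent is an absolute constant.

*Assumption 1.* Each $F_n$ is $C^2$, with first and second derivatives of operator norm at most $\Lambda$. Each $\log G_n$ is $C^1$, with gradient of norm at most $\Lambda$. Also $\mu\le\Lambda$.

For a scalar map, the Schwarzian derivative is $\mathsf SF=F'''/F'-\frac32(F''/F')^2$.

*Assumption 2.* We have $d=1$. Each $F_n$ is $C^3$, has at most $\Lambda$ critical points and satisfies $\mathsf SF_n\le\Lambda$ elsewhere. Outside at most $\Lambda$ break points, $\mu$ is $C^1$ and $|\mu'|\le\Lambda\mu$.

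Both assumptions concern one time step only. The Schwarzian derivative tends to $-\infty$ at a non-degenerate critical point, and at any critical point of a non-constant analytic map. Every circle map of either kind therefore qualifies for some $\Lambda$, as do its translates.

Examples include the logistic and Ricker maps and the dynamics in Section 3.1 of Andrieu *et al.* (2010), each restricted to a compact invariant interval and extended to a circle. If $\sigma=0$ and the prior lives on that interval, the extension does not alter the posterior. If $\sigma>0$, our results concern the wrapped model (1).

### 4.2. Scalar states

*Theorem 1.* Under assumptions 1 and 2, the scalar sampler is a $5$-envelope for every $\sigma\in[0,1]$. Its set-up and each draw take at most $(\Lambda T)^c$ operations.

The data enter this bound only through $\Lambda$, and the noise level does not enter at all. The filter need not forget its initial condition, and $\kappa$ may be exponentially large. The proof rests instead on a contraction property of inverse branches, in a metric that blows up at the points of $P_n$.

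### 4.3. General dimension

*Theorem 2.* Let $\sigma=0$ and $K\ge1$.

(a) Under assumption 1, the shadowing sampler is properly weighted. Its set-up and each draw take at most $(\Lambda KdT)^{cd}$ operations.

(b) If in addition $\mu\ge1/\Lambda$ and $\kappa(z)\le K$ for every orbit $z$, then the pair $(z,W')$ of steps 1–3 is a $2\Lambda^2$-envelope.

(c) Suppose that the data are generated by the model, that $F_n$ and $\mu$ satisfy assumption 1, and that the $G_n$ all satisfy it with probability at least $1-\alpha$. Let $\mathcal L_i$ be the law, given the data, of the path after $i$ PIMH iterations started from one proposal. Then

$$\mathbb E\,\|\mathcal L_i-\pi\|_{\rm TV}\le\alpha+2\Pr\{\kappa(X_{1:T})>K\}+5\Lambda/i. \tag{5}$$

The probability in inequality (5) is a prior probability, so it can be estimated by simulating orbits before any data are seen.

### 4.4. A lower bound

Let $(\theta,X_1)$ be uniform on the two-dimensional torus, with $\theta$ static. Let $X_{n+1}=f_n(X_n)$, where each $f_n$ is one of

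$$x\mapsto2x,\qquad x\mapsto2x+\theta,\qquad x\mapsto\sin(2\pi x)/(4\pi). \tag{6}$$

Each observation is either missing or has the von Mises density proportional to $\exp[\cos\{2\pi(y-X_n)\}]$. The joint model satisfies assumption 1 with $\Lambda=7$. For each fixed $\theta$ the scalar model also satisfies assumption 2.

Consider the following task. The input is the sequence of maps and a record with entries in $\{0,\frac14,\frac12,\frac34,\text{missing}\}$. The output must have a law within total variation distance $\frac12$ of the posterior law of the first $T$ binary digits of $\theta$.

*Theorem 3.*

(a) If a randomized Turing machine performs this task in time polynomial in $T$, then $\mathrm{NP}=\mathrm{RP}$.

(b) Assume the randomized exponential time hypothesis: for some $a>0$, no bounded-error algorithm decides 3-satisfiability with $n$ variables in time $2^{an}\,\mathrm{poly}(n)$ (compare Impagliazzo and Paturi (2001)). Then the task cannot be performed in time $K^{a/4}\,\mathrm{poly}(T)$, even when a bound $K$ for $\kappa$ on all orbits is supplied.

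For these models theorem 1 supplies a $5$-envelope at every $\theta$. The hardness lies entirely in exploring the parameter.

## 5. Discussion and extensions

### 5.1. Discussion and connections to previous work

McGoff *et al.* (2015) survey inference for deterministic systems. Lalley (1999) studied orbit reconstruction under uniform hyperbolicity, and Bröcker and Del Magno (2017) proved filter stability for expanding maps. Paulin *et al.* (2019) analysed optimization methods when observations are precise or frequent. We know of no earlier polynomial guarantee for posterior sampling in non-hyperbolic chaotic models at a fixed level of observation noise.

Replacing a deterministic model by a noisy one was proposed by Meyer and Christensen (2000); it changes the posterior. The closest precursor of the shadowing sampler is the importance sampler of Du and Smith (2017), which finds pseudo-orbits and then nearby trajectories. Their evidence is numerical, and they leave parameter estimation as a challenge. Leitão *et al.* (2017) report polynomial scaling in experiments with Metropolis proposals adapted to local expansion rates.

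The use of Newton's method and of a right inverse of $L$ comes from numerical shadowing (Hammel *et al.*, 1987; Chow and Palmer, 1992; de Leeuw *et al.*, 2018). What we add is control of the law of the shadowing orbit and of the cost. Vanishing *observation* noise is a different limit, treated by Au *et al.* (2023) and Zhumekenov *et al.* (2026).

The scalar sampler is a grid filter in the tradition of Kitagawa (1987), but a uniform grid that resolves the transition density needs of order $1/\sigma$ cells. Lemma 1 below is a form of the real Schwarz and Koebe principles (de Melo and van Strien, 1993). Its concavity argument was used by Misiurewicz (1981) to study invariant densities. The new step is lemma 2, which shows that this control survives conditioning on arbitrary data and convolution with noise of any size. The reduction in theorem 3 is related to the hardness results of Plaisted (1984) for sparse polynomials.

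### 5.2. Extensions

These are complexity results, and the samplers are not practical as they stand. The exponents are large, the maps must be available explicitly, and rounding errors are not tracked. An adaptive partition should be far smaller than the one used in the proof of theorem 1.

Three questions remain open. Theorem 3 uses time-dependent maps and adversarial data, and we have not proved hardness for a single autonomous map. Proposition 1 gives no rate for the error. Finally, we do not know whether every autonomous analytic family of scalar maps has a polynomial condition number on typical orbits.

## Appendix A: Implementation

### A.1. The scalar sampler

Rescale each $G_n$ so that $G_n(0)=1$. Then $\prod_nG_n$ and $Z$ lie in $[\mathrm e^{-\Lambda T/2},\mathrm e^{\Lambda T/2}]$ at every noise level. Set

$$\tau=\frac1{8T^2},\qquad \varepsilon=\frac{\mathrm e^{-\Lambda T}}{2T},\qquad R_0=4\sqrt{\Lambda T},\qquad \sigma_0=\frac1{10TR_0\Lambda^{T+1}}.$$

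For $\sigma\ge\sigma_0$, let $R$ be the least positive integer with $2R\sigma^{-2}\mathrm e^{-R^2/2}\le\tau\varepsilon$, so that $R^2=O(\Lambda T)$. Put $C=8(2TR^2+\Lambda+4T)$.

The partition at time $n$ has the points of $P_n$ among its end points. An arc at distance $t$ from $P_n$ is given length at most

$$\tau\min\Big\{\frac1{2\Lambda},\ \max\Big(\frac{\sigma}{2R},\frac t{4C}\Big)\Big\}. \tag{7}$$

Equally spaced and then geometrically spaced points achieve this with $O[\tau^{-1}|P_n|C\{1+\log(1/\sigma)\}]$ arcs. We choose $\tilde\phi$ within a factor $\mathrm e^{\tau}$ of $\phi+\varepsilon$. Appendix B.1 shows that $O(R^2/\tau)$ steps suffice.

For $\sigma<\sigma_0$, write $\phi_{\sigma_0}$ for the unwrapped $\mathcal N(0,\sigma_0^2)$ density and $\phi$ for its wrapped version. Let $E=\{v:|v|_\infty\le R_0\}$, and proceed as follows.

(a) Run the sampler at noise level $\sigma_0$ to obtain $(x,W_0)$, and put $v=c(x)/\sigma_0$. Let $z$ solve equation (1) at level $\sigma$, with initial state $x_1$ and noise $v$. Set

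$$W_1=W_0\,\mathbb I_E(v)\prod_{n<T}\frac{\phi_{\sigma_0}(\sigma_0v_n)}{\phi(\sigma_0v_n)}\prod_{n\le T}\frac{G_n(z_n)}{G_n(x_n)}.$$

(b) Draw $z_1'$ uniformly and $v'\sim\mathcal N(0,2I)$, and let $z'$ solve equation (1) with these inputs. Set

$$W_2=\mu(z_1')\,2^{(T-1)/2}\,\mathrm e^{-|v'|^2/4}\,\mathbb I_{E^{\rm c}}(v')\prod_nG_n(z_n').$$

(c) Return $z$ or $z'$, with probabilities proportional to $W_1$ and $W_2$, together with the weight $W_1+W_2$. If both weights vanish, return either path.

### A.2. The shadowing sampler

Put $D=dT$ and

$$r=\frac{1}{10^4\Lambda^2K^3D^{3/2}},\qquad \delta=\frac r{4\sqrt D},\qquad s=\frac{\delta}{16D},\qquad m=\lceil\log_2(T\Lambda^T)\rceil .$$

Let $1/h$ be the least integer such that $(1+\Lambda)h\sqrt d\le s$.

## Appendix B: Proofs

### B.1. Proof of theorem 1

For an interval $I=(a,b)$, put $\lambda_I(x)=(x-a)^{-1}+(b-x)^{-1}$. For a non-empty finite subset $P$ of the circle, let $\lambda_P=\lambda_I$ on each complementary arc $I$. Shrinking $I$ increases $\lambda_I$. Also $\lambda_I\ge4/|I|$ and $1\le\lambda_P(x)\operatorname{dist}(x,P)\le2$.

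*Lemma 1.* Let $F$ be a $C^3$ diffeomorphism from $I$ onto a bounded interval $I'$, with $|I|\le1/(\Lambda T)$ and $\mathsf SF\le\Lambda$. Its inverse $\chi$ satisfies

$$\lambda_I(\chi)\,|\chi'|\le(1+1/T)\lambda_{I'},\qquad |\chi''/\chi'|\le2\lambda_{I'}+|\chi'|.$$

*Proof.* We may take $F$ increasing. Write $I=(a,b)$ and $I'=(a',b')$. Let $\omega=\sqrt{\Lambda/2}$ and $\psi(x)=\tan[\omega\{x-(a+b)/2\}]$, so that $\mathsf S\psi=\Lambda$. For $\zeta=\psi\circ\chi$, the chain rule gives $\mathsf S\zeta=\{\Lambda-\mathsf SF(\chi)\}\chi'^2\ge0$. Hence $u=(\zeta')^{-1/2}$ is concave, because $u''=-u\,\mathsf S\zeta/2$.

Bound $u$ above by its tangent at $y$, and integrate $\zeta'=u^{-2}$ over $(y,b')$ and over $(a',y)$. This gives

$$\frac{\zeta'(y)}{\psi(b)-\zeta(y)}\le\frac1{b'-y}+\frac{u'(y)}{u(y)},\qquad \frac{\zeta'(y)}{\zeta(y)-\psi(a)}\le\frac1{y-a'}-\frac{u'(y)}{u(y)}. \tag{8}$$

The two left-hand sides add up to

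$$\chi'\omega\,[\cot\{\omega(\chi-a)\}+\cot\{\omega(b-\chi)\}]\ge\cos(\omega|I|)\,\lambda_I(\chi)\,\chi'.$$

Since $\cos(\omega|I|)\ge1-\Lambda|I|^2/4\ge(1+1/T)^{-1}$, the first claim follows.

Both left-hand sides in (8) are positive, so $|u'/u|\le\lambda_{I'}$. The second claim now follows from $\chi''/\chi'=-2u'/u-(\psi''/\psi')(\chi)\chi'$ and $|\psi''/\psi'|\le\Lambda|I|\le1$. ∎

Assume until the last part of the proof that $\sigma\ge\sigma_0$. Define

$$p_1=\mu,\qquad a_n=p_nG_n,\qquad p_{n+1}(x')=\int a_n(x)\,[\phi\{x'-F_n(x)\}+\varepsilon]\,\mathrm dx .$$

*Lemma 2.* For $n\le T$ we have $|p_n'|\le C\lambda_{P_n}p_n$ outside $P_n$. For $n\ge2$ we also have $|p_n'|\le(R/\sigma)p_n$ everywhere.

*Proof.* Suppose that $|p_n'|\le C_n\lambda_{P_n}p_n$, which holds for $n=1$ with $C_1=\Lambda$. Write $\lambda=\lambda_{P_{n+1}}$.

We first apply the map. Let $w$ be the density of the image of $a_n(x)\,\mathrm dx$ under $F_n$. It is the sum, over the arcs $I$ complementary to $\bar P_n$, of the terms $a_n(\chi_I)|\chi_I'|$ on $F_n(I)$, where $\chi_I$ is the inverse branch. Each $F_n(I)$ is an arc of length at most $1/T$ with end points in $P_{n+1}$. An arc complementary to $P_{n+1}$ is therefore either contained in $F_n(I)$ or disjoint from it.

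We have $\lambda_{P_n}\le\lambda_I$ and $\Lambda+1\le\lambda_I$ on $I$. By lemma 1, the absolute derivative of each term is at most that term times

$$\{C_n\lambda_I(\chi_I)+\Lambda+1\}|\chi_I'|+2\lambda_{F_n(I)}\le(1+1/T)(C_n+3)\,\lambda .$$

Hence $|w'|\le(1+1/T)(C_n+3)\lambda w$ outside $P_{n+1}$.

We next add the noise. Rescale so that $\int w=1$, and extend $w$ periodically. Then $p:=p_{n+1}=w*\phi_\sigma+\varepsilon$, where $\phi_\sigma$ is the unwrapped normal density. Put $\ell=R\sigma$. The function $w$ has unit mass on each unit interval, and $|\phi_\sigma'|$ decreases beyond $\ell$. Therefore

$$\int_{|t|>\ell}w(x-t)\,|\phi_\sigma'(t)|\,\mathrm dt\le2\{|\phi_\sigma'(\ell)|+\phi_\sigma(\ell)\}\le\tau\varepsilon. \tag{9}$$

On $[-\ell,\ell]$ we have $|\phi_\sigma'|\le(R/\sigma)\phi_\sigma$. Thus $|p'|\le(R/\sigma)p$, which is the second claim. Where $\operatorname{dist}(x,P_{n+1})\le2T\ell$, it implies $|p'|\le2TR^2\lambda p$.

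At any other point $x$, split $\phi_\sigma$ into $\phi^{(1)}=\{\phi_\sigma-\phi_\sigma(\ell)\}_+$ and $\phi^{(2)}=\phi_\sigma\wedge\phi_\sigma(\ell)$. The first part is supported in $[-\ell,\ell]$, and $\lambda(x-t)\le(1+1/T)\lambda(x)$ for $|t|\le\ell$. Hence

$$|(w*\phi^{(1)})'(x)|=|w'*\phi^{(1)}(x)|\le(1+1/T)^2(C_n+3)\lambda(x)p(x).$$

By inequality (9), $|(w*\phi^{(2)})'|\le\varepsilon\le\lambda p$. We may therefore take

$$C_{n+1}=\max\{2TR^2,\ (1+1/T)^2(C_n+4)\}.$$

Induction gives $C_n\le(1+1/T)^{2n}(2TR^2+\Lambda+4n)\le C$. ∎

*Cost.* The calculation in inequality (9) also applies to a unit point mass in place of $w$. It shows that $\log(\phi+\varepsilon)$ has slope at most $R/\sigma$ everywhere, and at most $\tau$ beyond distance $\ell$ from $0$. So $\tilde\phi$ needs only $O(R^2/\tau)$ steps.

By equation (2), $|P_n|=O(\Lambda T^2)$. Also $\log(1/\sigma)=O(\Lambda T)$, so the partitions have polynomial size. For fixed $x'$, the jumps of $x\mapsto\tilde\phi\{x'-F_n(x)\}$ are found by polynomially many inversions of $F_n$. Each integral and each draw therefore has polynomial cost.

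*The weight.* Expression (3) is the unnormalized posterior density divided by the proposal density. Hence the pair is properly weighted.

By lemma 2 and expression (7), $a_n$ varies by a factor of at most $\mathrm e^\tau$ on each arc. For $n=1$ this follows directly from the assumptions, and $a_1$ may vanish on a whole arc. By induction, $\tilde a_n$ is within a factor $\mathrm e^{2n\tau}$ of $a_n$, and $b_nG_{n+1}$ is within a factor $\mathrm e^{(2n+1)\tau}$ of $a_{n+1}$. The $n$th term of the product in equation (3) is thus at most $\mathrm e^{(4n+4)\tau}$, and

$$W\le\mathrm e^{4T^2\tau}\tilde Z=\mathrm e^{1/2}\tilde Z=:\bar Z .$$

Adding $\varepsilon$ to each transition density adds mass at most $(1+\varepsilon)^T-1\le\mathrm e^{-\Lambda T}$ to the prior on paths. Hence $\int a_T\le Z+\mathrm e^{-\Lambda T/2}\le2Z$. It follows that $\bar Z\le2\mathrm e^{1/2+2T\tau}Z\le4Z$.

*The case $\sigma<\sigma_0$.* Let $Z_0$ and $\bar Z_0$ refer to noise level $\sigma_0$. Since $\sigma_0R_0<\frac12$, the two pairs in Appendix A.1 are properly weighted for the restrictions of the unnormalized posterior to $\{V\in E\}$ and $\{V\notin E\}$. Their combination is therefore properly weighted.

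On $E$, paths driven by the same inputs at levels $\sigma$ and $\sigma_0$ stay within $\sigma_0R_0\Lambda^T$ of each other. Their likelihoods differ by a factor of at most $\mathrm e^{1/10}$. Off $E$,

$$W_2\le\Lambda2^{T/2}\mathrm e^{-4\Lambda T}\mathrm e^{\Lambda T/2}\le\mathrm e^{-8}\mathrm e^{-\Lambda T/2}.$$

The same quantity bounds the contribution of $E^{\rm c}$ to $Z_0$. Hence $W_1+W_2\le1.11\bar Z_0$ and $Z_0\le1.11Z$. Taking $\bar Z=1.11\bar Z_0\le5Z$ completes the proof. ∎

### B.2. Proof of theorem 2

Let $\mathcal D=\{x:|c(x)|_\infty\le2\delta,\ \kappa(x)\le2K\}$. Given $\hat x$, write $z$ for the orbit with $z_1=\hat x_1$.

*Lemma 3.* The map $\Psi^m$ is injective on $\mathcal D$. For $x\in\mathcal D$ and $\hat x=\Psi^m(x)$,

$$|2^mc(\hat x)-c(x)|\le s,\qquad |z-x|\le5Kr,\qquad \big|\log\{2^{md(T-1)}|\det D\Psi^m(x)|\}\big|\le0.01. \tag{10}$$

Every $\hat x$ with $|2^mc(\hat x)|_\infty\le\delta$ and $\kappa(z)\le K$ belongs to $\Psi^m(\mathcal D)$.

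*Proof.* The smallest singular value $1/\kappa$ of $L$ is $\Lambda$-Lipschitz in $x$. A move of length at most $20Kr$ thus changes it by at most $1/(1000K)$. We use this repeatedly. The choice of $m$ ensures that $|z-\hat x|\le r$ whenever $|c(\hat x)|\le2^{-m}r$.

Put $\beta=\Lambda K^2$ and $\Pi=L^+L$, an orthogonal projection of rank $d(T-1)$. Differentiating the formula for $L^+$ gives

$$\mathrm dL^+=-L^+(\mathrm dL)L^++(I-\Pi)(\mathrm dL)^{\mathsf T}(LL^{\mathsf T})^{-1},$$

so that $\|\mathrm dL^+\|\le2\kappa^2\|\mathrm dL\|$. Where $\kappa\le4K$ and $|c|\le17\Lambda Kr$, this and Taylor's formula yield

$$|\Psi(x)-x|\le2K|c|,\qquad |c\{\Psi(x)\}-\tfrac12c|\le2\beta|c|^2,\qquad \|D\Psi-I+\tfrac12\Pi\|\le16\beta|c|. \tag{11}$$

Call a run $x^j,\dots,x^k$ with $x^{l+1}=\Psi(x^l)$ *controlled* if $\kappa(x^l)\le4K$ and $|c(x^l)|\le2^{-l}r$ for $j\le l<k$. Summing the bounds (11) along such a run gives

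$$|x^k-x^j|\le4Kr,\qquad |2^kc(x^k)-2^jc(x^j)|\le8\beta r^2\le s. \tag{12}$$

*Forward runs.* If $x^0\in\mathcal D$, then $|c(x^0)|\le r/2$. Induction with the bounds (12) shows that the whole run is controlled and has $\kappa\le3K$. This gives the first two bounds in (10).

By the last bound in (11), $\det D\Psi(x^l)=2^{-d(T-1)}\det(I+E_l)$ with $\|E_l\|\le32\beta2^{-l}r$. The logarithm in (10) is therefore at most $\sum_l2D\|E_l\|\le128\beta Dr\le0.01$ in absolute value.

*Local inversion.* Let $\kappa(x')\le3K$ and $|c(x')|\le r$. On the closed ball of radius $8Kr$ about $x'$ we have $\kappa\le4K$ and $|c|\le17\Lambda Kr$. By (11), the map $x\mapsto x'+x-\Psi(x)$ has Lipschitz constant at most $\frac34$ there, and it moves the centre by at most $2Kr$. Hence $\Psi(x)=x'$ has exactly one solution in the ball. By (11) again, that solution satisfies $|c(x)|\le4|c(x')|$. Each step of a forward run has length at most $2Kr$, so injectivity follows.

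*Backward runs.* Let $x^m=\hat x$ be as in the last claim, so that $|2^mc(x^m)|\le r/4$. Suppose that $x^j,\dots,x^m$ is controlled. Then (12) gives $|2^jc(x^j)|\le r/2$ and $|x^j-z|\le5Kr$, whence $\kappa(x^j)\le2K$. Local inversion supplies a point $x^{j-1}$ that extends the controlled run. At $j=0$ we obtain $|c(x^0)|_\infty\le\delta+s$ and $\kappa(x^0)\le2K$. Thus $x^0\in\mathcal D$. ∎

*Part (a).* Since $|c(x)-c([x])|_\infty\le s$,

$$\{|c|_\infty\le\delta+s\}\subset\{B>0\}\subset\{|c|_\infty\le\delta+3s\}.$$

Change variables from $x$ to $\hat x$ in $\mathbb E\{W'f(z)\}$. By lemma 3, the new domain is exactly $\{|c(\hat x)|_\infty\le2^{-m}\delta,\ \kappa(z)\le K\}$. The map $\hat x\mapsto(\hat x_1,c(\hat x))$ is a volume-preserving bijection of $\mathcal X^T$. Integrating out $c(\hat x)$ leaves

$$\mathbb E\{W'f(z)\}=\int_{\kappa(z)\le K}f(z)\,\mu(z_1)\prod_nG_n(z_n)\,\mathrm dz_1 .$$

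The pair $(z',W'')$ supplies the complementary integral. This argument uses nothing about the $G_n$ except positivity.

The forward recursion involves $O(Th^{-2d})$ terms, and $1/h$ is polynomial in $\Lambda$, $K$, $d$ and $T$. The Newton steps, their Jacobians and the tests on $\kappa$ require polynomially many operations on matrices of order at most $D$. A test on $\kappa$ is a test of whether $LL^{\mathsf T}$ minus a multiple of the identity is positive semidefinite.

*Bounds on the weight.* Passing from $[x]$ to $x$ changes $\sum_n\log G_n$ by at most $Ts\le0.01$. For $x\in\mathcal D$, passing from $x$ to $z$ changes it by at most $5\Lambda Kr\sqrt T\le0.01$. Hence

$$W'\le\bar Z:=\mathrm e^{0.03}\Lambda\tilde Z .$$

Let $Z^{\rm b}$ be the marginal likelihood of the model with uniform initial state and process noise uniform on $[-\delta-3s,\delta+3s]^d$. Then $\tilde Z\le\mathrm e^{0.01}(1+3s/\delta)^DZ^{\rm b}$, and so

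$$\bar Z\le2\Lambda Z^{\rm b}. \tag{13}$$

*Part (b).* The set $\{|c|_\infty\le2\delta\}$ is homeomorphic to the product of $\mathcal X$ and a cube, so it is connected. Its subset $\mathcal D$ is closed and non-empty. By (10), each point of $\mathcal D$ is within $5Kr$ of an orbit, and hence has $\kappa<2K$. Thus $\mathcal D$ is also relatively open, and it equals the whole set.

Lemma 3 therefore applies wherever $B>0$. The same change of variables gives

$$\tilde Z\le\mathrm e^{0.03}(1+4s/\delta)^D\int\prod_nG_n(z_n)\,\mathrm dz_1\le\mathrm e^{0.28}\Lambda Z .$$

Hence $\bar Z\le2\Lambda^2Z$.

*Part (c).* Fix data for which assumption 1 holds. Put $\eta=\pi(\kappa>K)$ and $M=1+2\bar Z/Z$. Let $Q$ be the law of a proposal and $w$ its weight divided by $Z$. The invariant law $wQ$ gives mass $1-\eta$ to the first component in step 4, on which $w\le M$. So $\{w>M\}$ has probability at most $\eta$ under $wQ$. Since $M\ge1$, the same is true under $Q$.

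Run one chain from $Q$ and another from $wQ$, with common proposals and acceptance variables, as in Corcoran and Tweedie (2002). They meet as soon as the chain with the larger weight accepts, and until then the larger weight does not change. If that weight is at most $M$, the acceptance probability is at least $(1-\eta)/M$. Consequently

$$\|\mathcal L_i-\pi\|_{\rm TV}\le2\eta+\exp\{-i(1-\eta)/M\}.$$

Treating $\eta\le\frac12$ and $\eta>\frac12$ separately shows that the distance is at most $2\eta+M/i$.

Now average over the data. The mean of $\eta$ is $\Pr\{\kappa(X_{1:T})>K\}$. The mean of $Z^{\rm b}/Z$ is at most $1$, because $Z$ is the density of the data and $Z^{\rm b}$ is another probability density. Inequality (13) and $1+4\Lambda\le5\Lambda$ then give inequality (5). ∎

### B.3. Bounds on the condition number and proof of theorem 3

Along an orbit, put $J_{j,k}=DF_{k-1}(z_{k-1})\cdots DF_j(z_j)$ and $J_{j,j}=I$. For any matrices $Q_j$, the equation $Lu=e$ is solved by

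$$u_k=\sum_{2\le j\le k}J_{j,k}Q_je_{j-1}-\sum_{k<j\le T}J_{k,j}^{-1}(I-Q_j)e_{j-1},$$

provided that the inverses exist. They are not needed if every $Q_j=I$. Since $L^+e$ is the solution of least norm,

$$\kappa\le T\max\Big\{\max_{j\le k}\|J_{j,k}Q_j\|,\ \max_{k<j}\|J_{k,j}^{-1}(I-Q_j)\|\Big\}. \tag{14}$$

Suppose that the state includes a static parameter $\theta$, and let $\kappa_\theta$ be the condition number of the other co-ordinates at fixed $\theta$. Solving for the parameter components first gives

$$\kappa\le T+\big(1+T\max_n\|\partial_\theta F_n\|_\infty\big)\,\kappa_\theta. \tag{15}$$

*Proof of theorem 3.* Take a formula with $n$ variables and $p\le(2n)^3$ clauses, each with three literals. Put $\varphi_i=16^{i-1}\theta$ modulo $1$. Declare variable $i$ true when $\varphi_i\in[0,\frac12)$, so that the first $4n$ binary digits of $\theta$ determine an assignment.

For a clause $\mathcal C$, let $\psi_{\mathcal C}(\theta)$ be a product of three factors. A positive literal contributes $1-\sin(2\pi\varphi_i)$ and a negative literal contributes $1+\sin(2\pi\varphi_i)$. Then $\psi_{\mathcal C}\ge0$ always, and $\psi_{\mathcal C}\ge1$ when the clause is violated.

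Given a satisfying assignment, let hexadecimal digit $i$ of $\theta$ be $4$ if variable $i$ is true and $12$ otherwise, for $i\le n$. This defines an interval of length $16^{-n}$. On it, every $\psi_{\mathcal C}$ is at most $4\{1-\cos(\pi/8)\}<\frac13$.

Let $k$ be the least integer with $3^k\ge2p$ and $8^k\ge6n+12$, and put

$$H(\theta)=\sum_{\mathcal C}\{8\psi_{\mathcal C}(\theta)\}^k .$$

Then $H\ge8^k$ if some clause is violated, whereas $H\le8^k/2$ on the interval above.

Each factor $2\{1\pm\sin(2\pi\varphi_i)\}$ is a sum of four complex exponentials with coefficients in $\{1,\pm\mathrm i\}$. Expanding and taking real parts writes $-H$ as a sum of $p\,64^k$ terms $\cos\{2\pi(\nu\theta-y)\}$. Here $y\in\{0,\frac14,\frac12,\frac34\}$, and $\nu$ is an integer with $0\le\nu<2^b$, where $b=4n+\lceil\log_2k\rceil$. The number of terms is polynomial in $n$.

Let $l$ be the least integer with $2^l\ge7p\,64^k$, and devote one block of time steps to each term. First apply the third map in (6) a total of $b+l$ times, which brings any state within $2^{-b-l}$ of $0$. Then read the $b$ binary digits of $\nu$ from the most significant, applying $2x$ for a zero and $2x+\theta$ for a one. The state is now within $2^{-l}$ of $\nu\theta$. Record the observation $y$ at this time, and let all other observations in the block be missing.

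The record has length $T$ polynomial in $n$, with $T\ge4n$. Its log-likelihood is $-H(\theta)$, up to a constant and an error of at most $1$. If the formula is satisfiable, the posterior probability that $\theta$ violates it is at most

$$16^n\exp(2-8^k/2)\le\mathrm e^{-4}.$$

An algorithm for the task therefore finds a satisfying assignment with probability at least $\frac12-\mathrm e^{-4}$. The assignment can be checked and the experiment repeated, which proves part (a).

Every product of consecutive derivatives $|f_j'|$ is at most $2^b$. By inequalities (14) and (15), $\kappa\le K$ on all orbits for an explicit $K=16^n\,\mathrm{poly}(n)$. Time $K^{a/4}\,\mathrm{poly}(T)$ is then $2^{an}\,\mathrm{poly}(n)$, which proves part (b). ∎

### B.4. Proofs of propositions 1–3

*Proposition 1.* Rescale $[1,4]\times[0,1]$ into a proper subrectangle of the torus. Extend the dynamics and the observation mean smoothly, keeping $\theta$ static. The posterior is unchanged. For large $T$, assumption 1 holds with $\Lambda=T$, except on a set of data whose probability tends to zero.

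We use three published facts about $F(x)=\theta x(1-x)$.

(i) For almost every $\theta$, either a hyperbolic attracting cycle attracts almost every point, or the derivative along the orbit of the critical value grows exponentially (Avila and Moreira, 2005).

(ii) In the second case there is an invariant probability measure $\nu$ with $\nu(A)\le C_\theta|A|^{1/2}$ for all measurable $A$ (Nowicki and van Strien, 1991).

(iii) In the second case every completely invariant set has Lebesgue measure $0$ or $1$ (Blokh and Lyubich, 1991).

In the first case of (i), the products $|J_{j,k}|$ are bounded along almost every orbit. Inequality (14) with $Q_j=1$ gives $\kappa_\theta=O(T)$.

In the second case let $\rho$ be the density of $\nu$. Then $\nu(\rho<n^{-2})\le n^{-2}$, and (ii) gives $\nu(\rho>n^4)\le C_\theta n^{-2}$. By the Borel–Cantelli lemma, $n^{-2}\le\rho(z_n)\le n^4$ for all large $n$, for $\nu$-almost every orbit. Invariance gives $\rho\{F(x)\}\ge\rho(x)/|F'(x)|$ almost everywhere. Hence, uniformly in $j<k$,

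$$|J_{j,k}|^{-1}\le\rho(z_k)/\rho(z_j)=O(k^6).$$

The set of initial points for which $\max_{j<k}|J_{j,k}|^{-1}=O(k^6)$ is completely invariant, up to a countable set. It has positive Lebesgue measure, and hence full measure by (iii). Inequality (14) with $Q_j=0$ gives $\kappa_\theta=O(T^7)$.

By inequality (15), $\kappa=O(T^8)$ for almost every $(\theta,X_1)$, so $\Pr(\kappa>T^9)\to0$. Apply theorem 2 with $K=T^9$ and $i=T^2$. ∎

*Proposition 2.* Write $u_n=(u_n^-,u_n^+)$ and $e_n=(e_n^-,e_n^+)$. Solve $Lu=e$ with $u_1^-=0$, $u_T^+=0$ and $u_{n+1}^-=u_n^++e_n^-$. With $u_0^+=e_0^-=0$, the remaining equations are

$$u_{n+1}^+-2u_n^++u_{n-1}^++\nabla^2U_n(q_n)u_n^+=e_n^+-e_{n-1}^-,\qquad1\le n<T.$$

Their matrix $H$ is symmetric, and $\kappa\le1+4\|H^{-1}\|$.

Rotate $(\alpha_{n,j},\beta_{n,j})$ through the angle $2\pi q_n^j$, which depends only on the initial state and earlier coefficients. The rotated variables are again independent standard normal. One member of each pair determines the added force, and the other determines the added diagonal entry of $\nabla^2U_n(q_n)$. The orbit depends only on the initial state and the forces. Given the orbit, $H$ is therefore a fixed symmetric matrix plus an independent $\mathcal N\{0,(4\pi^2\varrho)^2\}$ variable in each diagonal position.

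We use the estimate of Wegner (1981). If the added diagonal entries are independent with densities at most $f$, the expected number of eigenvalues in an interval $I$ is at most $\pi f|I|$ times the order of the matrix. For $K\ge2$, taking $I$ centred at $0$ with length $8/(K-1)$ gives

$$\Pr(\kappa>K)\le kT/(\varrho K).$$

With probability at least $1-\eta/4$, all coefficients are at most $(8kT/\eta)^{1/2}$ in absolute value. Assumption 1 then holds with a constant $\Lambda'$ polynomial in $\Lambda$, $k$, $T$ and $1/\eta$. Apply theorem 2 given the coefficients, with $K=8kT/(\varrho\eta)$ and $i=\lceil10\Lambda'/\eta\rceil$. ∎

*Proposition 3.* Let $Q_j$ project onto the Oseledets subspaces at $z_j$ with non-positive exponents, along those with positive exponents. Fix $\epsilon'>0$. By the tempered form of Oseledets's theorem (Barreira and Pesin, 2007), for almost every orbit the norms in inequality (14) are at most a constant times $\exp\{\epsilon'\max(j,k)\}$. Hence $\Pr(\kappa>\mathrm e^{2\epsilon'T})\to0$. Apply theorem 2 with $K=\mathrm e^{2\epsilon'T}$, $i=T$ and $\epsilon'$ sufficiently small. ∎
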